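\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ps}{p_\mathrm{s}}
\newcommand{\Ptube}{P_\mathrm{tube}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{rk}{Remark}

\title{Robust Economic Control at Active Constraints:\\ The Optimal Back-Off for Small Disturbances\\ and When Linear Tubes Attain It}
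\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, the steady-state operation targeted by tube-based economic Model Predictive Control (MPC) is compared with the best causal controller when the optimal steady state lies on the constraints. We consider smooth problems that are strictly dissipative with a quadratic rate, have a regular optimal steady state, and either are convex or have as many active constraints as inputs. For small polytopic disturbances with measured past values and a free initial state, we determine the optimal worst-case average cost to first order in the disturbance size. Tubes with a fixed linear error feedback attain this cost for every disturbance model, where disturbances may enter both dynamics and cost, if and only if a convex set computed from the nominal linearization is a simplex. For one active constraint, this is a coefficient test on the polynomial of the nonminimum-phase zeros. An example shows that otherwise the loss of every such tube can exceed the optimal loss by a factor proportional to the state dimension.
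\end{abstract}

\section{Introduction}

Economic Model Predictive Control (MPC) uses the operating cost of a plant as the objective of a receding horizon controller, see \citep{Faulwasser2018} for a survey. For dissipative problems without disturbances, no trajectory has a lower average cost than the optimal steady state. Under suitable conditions, MPC attains this cost with terminal conditions \citep{Angeli2012} and approaches it without them \citep{Gruene2013}. Economic objectives often push the optimal steady state against the constraints. A disturbed plant must then keep a distance from them, and the cost of this \emph{back-off} is a classical measure of the value of control \citep{Narraway1991,Peng2005}.

Tube-based schemes create the back-off by tightening the constraints. \citet{Bayer2014} developed them for economic MPC, and \citet{Schwenkel2019} removed the terminal conditions when the robust optimal steady state (ROSS) is an interior point of the tightened constraints. Their performance bounds, the transient bounds of \citet{Kloeppelt2021}, and the optimality results of \citet{Bayer2018} refer to the ROSS, which is defined only after a tube has been selected. The theory of \citet{Villanueva2020} optimizes over tubes, but for a cost that is assigned to sets. These results leave open whether another controller could run the real plant more cheaply. For linear systems, lower bounds are available \citep{Summers2013}, in general with a gap, and affine policies can be conservative \citep{Villanueva2022}. Such policies are known to be optimal in special cases, including scalar systems \citep{Bertsimas2010}, certain supermodular problems \citep{Iancu2013}, and two-stage problems whose uncertainty set is a simplex \citep{Bertsimas2012}. We are not aware of a condition on the plant that is both necessary and sufficient.

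The main contribution of this paper is such a condition for small disturbances. We assume strict dissipativity with a quadratic rate, a regular optimal steady state, and either convexity or as many active constraints as inputs. First, we show that the best worst-case average cost over all causal controllers and initial states exceeds the nominal optimum by $\epsilon P^\star+o(\epsilon)$, where $\epsilon$ scales a polytope of disturbances and $P^\star$ is the infimum of explicit convex programs (Theorem~\ref{thm:opt}). Second, we show that tubes with a fixed linear feedback attain $P^\star$ for all disturbances in the dynamics and the cost if and only if a \emph{recovery set}, which depends only on nominal data, is a simplex (Theorem~\ref{thm:simplex}). In this case $P^\star$ has a closed form. For one active constraint, the condition can be read off the nonminimum-phase zeros (Theorem~\ref{thm:zeros}). It holds for any delay with at most one such zero, and it fails if there are exactly two and both are positive. An example quantifies the resulting loss.

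\emph{Notations.} The vector of ones is $\one$, and inequalities between vectors hold componentwise. A matrix is Schur if its eigenvalues lie in the open unit disc. The support function of the disturbance set $\W$ is $h(y):=\max_{w\in\W}y^\top w$. All estimates $O(\cdot)$ are uniform in time and in the disturbance sequence.

\section{Problem Setup}

We consider the system
\begin{align}\label{eq:sys}
x(t+1)=f\big(x(t),u(t),\epsilon w(t)\big)
\end{align}
with state $x(t)\in\R^n$, input $u(t)\in\R^m$, and disturbance $w(t)\in\W\subset\R^q$, whose size is set by $\epsilon\in(0,1]$. The constraint set $\Z\subset\R^{n+m}$ is given by finitely many inequalities $g_i(x,u)\le0$. The stage cost $L(x,u,\epsilon w)$ may depend on the disturbance, for example through a price.

\begin{ass}\label{ass:smooth}
The functions $f$, $L$, $g_i$ are twice continuously differentiable, $\Z$ is compact, and $\W$ is a polytope with the origin in its interior.
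\end{ass}

A \emph{controller} consists of an initial state $x(0)$ and of arbitrary maps that determine $u(t)$ from $w(0),\dots,w(t-1)$. This includes all nonlinear, dynamic, and time-varying state feedbacks, and hence all MPC schemes. A controller is \emph{admissible} if $(x(t),u(t))\in\Z$ for all $t\geq0$ and all disturbances. Its performance is
\begin{align}
\J=\sup_{w(\cdot)}\ \limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}L\big(x(t),u(t),\epsilon w(t)\big),
\end{align}
and $\J^\star(\epsilon)$ is the infimum of $\J$ over all admissible controllers. Dissipativity is required only for the nominal system.

\begin{ass}\label{ass:diss}
The origin lies in $\Z$, $f(0,0,0)=0$, and $L(0,0,0)=0$. There are $\alpha>0$ and a locally Lipschitz storage function $\lambda:\R^n\to\R$ with $\lambda(0)=0$ such that for all $(x,u)\in\Z$
\begin{align}
L(x,u,0)+\lambda(x)-\lambda\big(f(x,u,0)\big)\geq\alpha\norm{(x,u)}^2.
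\end{align}
\end{ass}

Thus, the optimal steady state has been shifted to the origin, and $\J^\star(\epsilon)$ is the unavoidable loss due to the disturbances. Let $g_1,\dots,g_r$ be the constraints that are active at the origin. Denote the linear parts of $f$, $(g_1,\dots,g_r)$, and $L$ by $Ax+Bu+Ew$, $Cx+Du$, and $L_1(x,u,w)$. We call
\begin{align}
s:=-(Cx+Du)\in\R^r
\end{align}
the \emph{slack} of $(x,u)$, and we define
\begin{align}
\Theta(\sigma):=\begin{bmatrix}I-\sigma A&-\sigma B\\ C&D\end{bmatrix}.
\end{align}

\begin{ass}\label{ass:reg}
The steady state is \emph{regular}, i.e., $(A,B)$ is stabilizable, $\Theta(\sigma)$ has full row rank for all complex $\sigma$ with $|\sigma|=1$, and the Lagrange multipliers of $g_1,\dots,g_r$ in the steady-state problem are positive.
\end{ass}

The rank condition excludes invariant zeros on the unit circle. At $\sigma=1$ it is the linear independence constraint qualification, so the multipliers exist and are unique. We rescale $g_1,\dots,g_r$ such that their multipliers equal one, and we write $\ps$ for the multiplier of $f(x,u,0)-x=0$. With $c:=\nabla_wL(0,0,0)+E^\top\ps$, stationarity of the Lagrangian reads
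\begin{align}\label{eq:kkt}
L_1(x,u,w)+\ps^\top(Ax+Bu+Ew-x)=\one^\top s+c^\top w.
\end{align}
To first order, the average cost therefore consists of the average slack and a term that the controller cannot influence.

\begin{ass}\label{ass:case}
At least one of the following holds:
\begin{enumerate}
\item[(V)] The steady state is a vertex, i.e., $r=m$.
\item[(C)] The problem is convex, i.e., $f$ is affine and $L$ and all $g_i$ are convex.
\end{enumerate}
\end{ass}

We compare $\J^\star$ with the operation of a tube around a nominal steady state $z=f(z,v,0)$.

\begin{defi}
A \emph{linear tube} is a controller
\begin{align}\label{eq:tube}
u=v+G(x-z)+G_\mathrm{c}x_\mathrm{c},\qquad x_\mathrm{c}^+=A_\mathrm{c}x_\mathrm{c}+B_\mathrm{c}(x-z)+\epsilon E_\mathrm{c}w
\end{align}
with $x(0)=z$ and $x_\mathrm{c}(0)=0$, whose gains $\G=(G,G_\mathrm{c},A_\mathrm{c},B_\mathrm{c},E_\mathrm{c})$ have any finite order and make the closed loop with $(A,B)$ Schur. For fixed gains, $\J_\G(\epsilon)$ is the infimum of $\J$ over all steady states $(z,v)$ for which \eqref{eq:tube} is admissible.
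\end{defi}

\begin{rk}\label{rk:ross}
The guarantee of \citet{Schwenkel2019} is the largest stage cost in the tube around the ROSS, plus a horizon error. For a linear error feedback and a tube that contains its nominal state, this largest cost is at least $\J_\G(\epsilon)$, since resting at the ROSS is admissible. Lower bounds on $\J_\G$ therefore limit all guarantees of this type. They do not limit the actual cost of a scheme that re-optimizes its nominal initial state, since this is a nonlinear feedback. Such a scheme is covered by $\J^\star$.
\end{rk}

\section{Optimal Performance}

The goal of this section is to determine $\J^\star$ to first order. We begin by extracting the part of the state that cannot be steered to the origin while all active constraints remain tight.

\begin{lemma}\label{lem:red}
Let Assumption~\ref{ass:reg} hold. Then there are $k\geq0$, $U\in\R^{k\times n}$, $F=[F_1\ \cdots\ F_r]\in\R^{k\times r}$, and a Schur matrix $M\in\R^{k\times k}$ with the following properties.
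\begin{enumerate}
\item[(i)] $Ux=Fs+MU(Ax+Bu)$ for all $(x,u)$.
\item[(ii)] Given $x_0$ and a summable sequence $(s_j)_{j\geq0}$, the system $x_{j+1}=Ax_j+Bu_j$ has a summable trajectory $(x_j,u_j)$ from $x_0$ with slack $s_j$ if and only if $Ux_0=\sum_jM^jFs_j$. If $(s_j)$ has finite support, the trajectory can be chosen as the impulse response of a stable finite-dimensional filter.
\item[(iii)] $U$ has full row rank, and the vectors $M^jF_i$ span $\R^k$.
\item[(iv)] The nonzero eigenvalues of $M$ are the reciprocals of the invariant zeros of $(A,B,C,D)$ outside the unit circle, counted with multiplicity.
\item[(v)] If $r=m$, multiplication by $\Theta$ is bounded below on power series with summable coefficients.
\end{enumerate}
\end{lemma}

\begin{proof}
We identify summable sequences with power series in $\sigma$. Multiplication by $\Theta$ maps $(x_j,u_j)$ to $(d_j,-s_j)$, where $d_0=x_0$ and $d_{j+1}=x_{j+1}-Ax_j-Bu_j$. In the Smith form $\Theta=\Theta_1[\operatorname{diag}(\delta_i)\ \ 0]\Theta_2$, the unimodular factors act as isomorphisms. By Assumption~\ref{ass:reg}, $\delta_i=\delta_i^-\delta_i^+$ with real polynomials whose roots lie strictly inside and strictly outside the unit circle, respectively. The factor $\delta_i^+$ has a summable inverse. For $|\sigma_0|<1$, the map $y\mapsto(y(\sigma)-y(\sigma_0))/(\sigma-\sigma_0)$ has norm at most $1/(1-|\sigma_0|)$, so division by $\delta_i^-$ with a polynomial remainder is bounded. Hence, the range of $\Theta$ is closed with codimension $k=\sum_i\deg\delta_i^-$, and (v) holds.

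Multiplication by $\sigma$ induces a linear map $M$ on the quotient by this range. Its eigenvalues are the roots of the $\delta_i^-$. For $\sigma\neq0$, the matrix $\Theta(\sigma)$ is the Rosenbrock matrix at $1/\sigma$ up to a scaling of rows, which gives (iv). Let $[U\ F]$ be the restriction of the quotient map to constant series. By continuity, the quotient map is
\begin{align}\label{eq:quot}
(d_j,-s_j)_{j\geq0}\ \mapsto\ \textstyle\sum_jM^j(Ud_j-Fs_j).
\end{align}
It vanishes exactly on the range of $\Theta$. This gives the equivalence in (ii), and (i) follows by applying $\Theta$ to a constant. A polynomial in the range has a rational preimage whose poles are roots of the $\delta_i^+$, which completes (ii).

For (iii), write (i) as $(I-M)Ux=Fs-MU(x-Ax-Bu)$ and set $\mathcal R=\ran U$. Since $\Theta(1)$ is onto, $\ran F+M\mathcal R\subseteq(I-M)\mathcal R$. This implies $\mathcal R\subseteq(I-M)\mathcal R$, with equality for reasons of dimension. Thus, $\mathcal R$ is invariant under $M$ and contains $\ran F$. As \eqref{eq:quot} is onto, $\mathcal R=\R^k$. By stabilizability, every $x_0$ has a summable trajectory, so (ii) shows that the $M^jF_i$ span $\mathcal R$.
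\end{proof}

\begin{defi}
The \emph{recovery set} and its gauge are
\begin{align}
\K:=\conv\big(\{0\}\cup\{M^jF_i\mid j\geq0,\ 1\le i\le r\}\big),\qquad V(\xi):=\inf\{\tau\geq0\mid\xi\in\tau\K\}.
\end{align}
\end{defi}

The set $\K$ does not depend on the disturbance model, and the construction determines it up to a change of basis. It is compact because $M^j\to0$, has nonempty interior, and satisfies $M\K\subseteq\K$. The origin may lie on its boundary, so $V$ may be infinite. By Lemma~\ref{lem:red}, $V(Ux)$ is the least total slack that the linearization needs to return from $x$ to the origin with $s\geq0$. If finite, it is attained by a slack sequence with finite support. The epigraph of $V$ is the closed convex cone $\hat\K:=\{(\tau\xi,\tau)\mid\xi\in\K,\ \tau\geq0\}$.

With $H:=UE$, we define for $N\geq1$
\begin{align}\label{eq:PN}
P_N:=\frac1N\ \inf_{\zeta}\ \max_{w_1,\dots,w_N}\ \sum_{t=1}^N\Big(c^\top w_t+V(\zeta_t+Hw_t-M\zeta_{t+1})\Big),\qquad P^\star:=\inf_{N\geq1}P_N.
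\end{align}
Here, each $w_t$ is a vertex of $\W$, $\zeta_t\in\R^k$ is a function of $w_1,\dots,w_{t-1}$, and $\zeta_{N+1}=0$. Equivalently, $NP_N$ is the infimum of $\gamma$ subject to
\begin{align}\label{eq:conic}
(\zeta_t+Hw_t-M\zeta_{t+1},\tau_t)\in\hat\K,\qquad\textstyle\sum_{t=1}^N(c^\top w_t+\tau_t)\le\gamma
\end{align}
for all $t$ and all vertex sequences, where $\tau_t$ is a function of $w_1,\dots,w_t$. This conic program is strictly feasible: choose an interior point $\xi^\circ$ of $\K$, a large $\tau_t=\tau$, and solve $\zeta_t-M\zeta_{t+1}=\tau\xi^\circ$ backwards in $t$. In particular, $0\le h(c)\le P_N<\infty$.

The multipliers of \eqref{eq:conic} provide a random disturbance that is expensive for every controller. Their martingale structure is the usual one for causality constraints, see \citep{Rockafellar1976}.

\begin{pro}\label{pro:dual}
Let Assumptions~\ref{ass:smooth}--\ref{ass:reg} hold. There is $\kappa>0$ such that for all $N\geq1$ and $\theta>0$ there exist random sequences $w(t)\in\W$ and $a(t)\in\R^k$ with finitely many values, where $a(t)$ is a function of $w(0),\dots,w(t-1)$, such that
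\begin{gather}
F^\top a(t)\le\one,\qquad\norm{\Ex_t\,a(t+1)-M^\top a(t)}\le\theta,\label{eq:dual1}\\
\bar R:=\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\Ex\,R(t)\ \geq\ \frac{NP_N}{N+\kappa/\theta}-\frac1N.\label{eq:dual2}
\end{gather}
Here, $R(t):=(c+H^\top a(t+1))^\top w(t)$, and $\Ex_t$ is the expectation given $w(0),\dots,w(t-1)$.
\end{pro}

\begin{proof}
Regard the vertex sequences as a tree. By strong duality for \eqref{eq:conic}, there are a probability distribution $\mathbb P$ on the leaves and a vector $y$ at each node $(w_1,\dots,w_t)$, with $y=0$ at the root, such that:
\begin{itemize}
\item $y^\top\xi\le\mathbb P(\text{node})$ for all $\xi\in\K$;
\item the vectors at the children of a node add up to $M^\top y$;
\item $\Ex\sum_tc^\top w_t+\sum_{\text{nodes}}y^\top Hw_t=NP_N$.
\end{itemize}
The uniform distribution with $y=0$ also satisfies the first two conditions. Mixing it in with a small weight makes all node probabilities positive and lowers the value by at most one. Set $a_t=y/\mathbb P(\text{node})$ and $a_0=0$. Then $a_t^\top\xi\le1$ on $\K$, the conditional mean of $a_{t+1}$ is $M^\top a_t$, and
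\[
\textstyle\Ex\sum_{t=1}^N(c+H^\top a_t)^\top w_t\geq NP_N-1.
\]
If $\K$ contains the ball of radius $\delta$ around $\xi^\circ$, then $a_N^\top\xi^\circ+\delta\norm{a_N}\le1$. Since $\Ex\,a_N=0$, we get $\Ex\norm{a_N}\le1/\delta$ for every $N$.

We generate the sequences in independent cycles, starting with $a(0)=0$. In the first $N$ steps of a cycle, $(w(t),a(t+1))$ runs through a sample of $(w_1,a_1),\dots,(w_N,a_N)$. Afterwards, as long as $\norm{M^\top a(t)}>\theta$, we set $w(t)=0$ and $a(t+1)=M^\top a(t)$. Then the next cycle begins. Since $M\K\subseteq\K$ and $F_i\in\K$, this yields \eqref{eq:dual1}. The waiting phase has at most $\theta^{-1}\norm{a_N}\sum_{j\geq1}\norm{M^j}$ steps. Hence, the mean cycle length is at most $N+\kappa/\theta$ with $\kappa$ independent of $N$ and $\theta$, and the renewal-reward theorem gives \eqref{eq:dual2}.
\end{proof}

To return to the nonlinear system, let $\Delta:=\norm{(x,u)}+\epsilon$, $x^+=f(x,u,\epsilon w)$, and $L=L(x,u,\epsilon w)$. For $(x,u)\in\Z$, Taylor's theorem, \eqref{eq:kkt}, and Assumption~\ref{ass:diss} give
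\begin{gather}
x^+=Ax+Bu+\epsilon Ew+O(\Delta^2),\qquad s\geq-O(\Delta^2)\one,\label{eq:taylor1}\\
L+\ps^\top(x^+-x)=\one^\top s+\epsilon c^\top w+O(\Delta^2),\label{eq:taylor2}\\
L+\lambda(x)-\lambda(x^+)\geq\alpha\norm{(x,u)}^2-O(\epsilon).\label{eq:taylor3}
\end{gather}

\begin{lemma}\label{lem:sharp}
Let Assumptions~\ref{ass:smooth}--\ref{ass:reg} and (V) hold. Then there are $\kappa_1,\kappa_2>0$ such that all trajectories of \eqref{eq:sys} in $\Z$ satisfy, for all $T$ and $\epsilon\in(0,1]$,
\begin{align}\label{eq:sharp}
\sum_{t=0}^{T-1}\Delta(t)\le\kappa_1\sum_{t=0}^{T-1}L(t)+\kappa_2(\epsilon T+1).
\end{align}
\end{lemma}

\begin{proof}
Extend the first $T$ points of the trajectory by zero and apply Lemma~\ref{lem:red}(v). The terms at both ends are bounded, so for some $\kappa'>0$
\[
\textstyle\sum\norm{(x,u)}\le\kappa'\sum\big(\norm{s}_1+\norm{x^+-Ax-Bu}\big)+O(1).
\]
By \eqref{eq:taylor1}, each summand on the right is at most $\one^\top s+O(\norm{(x,u)}^2+\epsilon)$. Summing \eqref{eq:taylor2} allows us to replace $\sum\one^\top s$ by $\sum L$, with errors of the same form and a bounded term. Summing \eqref{eq:taylor3} gives $\alpha\sum\norm{(x,u)}^2\le\sum L+O(\epsilon T+1)$, and the claim follows.
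\end{proof}

\begin{theorem}\label{thm:opt}
Let Assumptions~\ref{ass:smooth}--\ref{ass:case} hold. Then
\begin{align}
\J^\star(\epsilon)=\epsilon P^\star+o(\epsilon)\qquad\text{as }\epsilon\to0.
\end{align}
In case (C), $\J^\star(\epsilon)\geq\epsilon P^\star$ holds for all $\epsilon\in(0,1]$.
\end{theorem}

\begin{proof}
We build a controller by superposition and then test an arbitrary controller with the disturbance from Proposition~\ref{pro:dual}.

\emph{Step 1: A controller for the linearization.} Fix $P>P^\star$, and choose $N$ and $\zeta$ for which the maximum in \eqref{eq:PN} is at most $NP$. First, let all $w(t)$ be vertices, and set $w(t)=\bar w$ for $t<0$ with a fixed vertex $\bar w$. Divide time into blocks, with $w_t=w(lN+t-1)$, $t=1,\dots,N$, in block $l$. For each node of the tree, fix a finite representation
\[
\textstyle\zeta_t+Hw_t-M\zeta_{t+1}=\sum_jM^jFs_j,\qquad s_j\geq0,
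\]
in which $\sum_j\one^\top s_j$ equals the value of $V$. Schedule the slack $s_j$ for time $lN+t+j$, and let $\hat s(t)$ be the sum of all slacks scheduled for time $t$. Then $\hat s(t)\geq0$ depends only on disturbances before time $t$, and
\begin{align}\label{eq:linperf}
\textstyle\sum_{t=0}^{T-1}\big(\one^\top\hat s(t)+c^\top w(t)\big)\le TP+O(1).
\end{align}

We next construct a bounded causal trajectory of $\hat x^+=A\hat x+B\hat u+Ew$ with slack $\hat s$. For $w\equiv\bar w$, the sequence $\hat s$ is $N$-periodic, and a periodic trajectory exists because $\Theta$ has full row rank at the $N$th roots of unity. Now change $w(0),w(1),\dots$ one after another from $\bar w$ to their actual values. The change of $w(t)$ affects only the schedules of its own block. It alters $\hat s(t+1+j)$, $j\geq0$, by a sequence $\tilde s_j$ with finite support. In $\sum_jM^jF\tilde s_j$, the changes of $\zeta$ telescope. The first $\zeta$ in this sum is unchanged by causality, and the last one is zero. Hence,
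\[
\textstyle\sum_jM^jF\tilde s_j=UE(w(t)-\bar w).
\]
By Lemma~\ref{lem:red}(ii), there is a summable trajectory from $E(w(t)-\bar w)$ with slack $\tilde s$, which we add from time $t+1$ on. Only finitely many different trajectories occur up to time shifts, so the sum $(\hat x,\hat u)$ is uniformly bounded.

For general $w(t)\in\W$, replace each $w(t)$ by an independent random vertex with mean $w(t)$ and take the expectation of the resulting trajectory. This preserves causality, the linear dynamics, boundedness, $\hat s\geq0$, and \eqref{eq:linperf}.

\emph{Step 2: Upper bound.} Let $(\check x,\check u)$ be a steady state of the undisturbed linearization with slack $\one$, and let $A+BG_0$ be Schur. With $(x_\mathrm{r},u_\mathrm{r})=\epsilon(\hat x,\hat u)+\epsilon^{3/2}(\check x,\check u)$, apply $u=u_\mathrm{r}+G_0(x-x_\mathrm{r})$ from $x(0)=x_\mathrm{r}(0)$. The error $e=x-x_\mathrm{r}$ obeys $e^+=(A+BG_0)e+O((\epsilon+\norm e)^2)$. Induction in a norm in which $A+BG_0$ contracts gives $e=O(\epsilon^2)$. For small $\epsilon$, it follows that $g_i(x,u)\le-\epsilon^{3/2}+O(\epsilon^2)<0$ for $i\le r$, while the other constraints hold by continuity. Further, $L=\epsilon L_1(\hat x,\hat u,w)+O(\epsilon^{3/2})$. With \eqref{eq:kkt} and \eqref{eq:linperf}, we obtain $\J\le\epsilon P+O(\epsilon^{3/2})$. Thus, $\limsup_{\epsilon\to0}\J^\star(\epsilon)/\epsilon\le P^\star$.

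\emph{Step 3: Lower bound in case (C).} Fix $\theta$ and $N$. Apply the disturbance from Proposition~\ref{pro:dual} to any admissible controller, and set $p(t)=\ps+U^\top a(t)$. Lemma~\ref{lem:red}(i), \eqref{eq:dual1}, \eqref{eq:taylor1}, and \eqref{eq:taylor2} give
\begin{align}\label{eq:local}
\begin{split}
\Ex_t\big[L+p(t+1)^\top x^+-p(t)^\top x\big]&\geq(\one-F^\top a(t))^\top s+\epsilon\,\Ex_tR(t)-\kappa_0\theta\Delta-O(\Delta^2)\\
&\geq\epsilon\,\Ex_tR(t)-\kappa_0\theta\Delta-O(\Delta^2),
\end{split}
\end{align}
where $\kappa_0=\norm{U[A\ B]}$. The constant in $O(\Delta^2)$ may depend on $\theta$ and $N$, but not on $\epsilon$ or the controller. In case (C), this term can be omitted, because $f$ is affine, $L\geq L_1$, and $s\geq0$. We average over time and use that $\Delta$ is bounded. This bounds the expected average cost asymptotically from below by $\epsilon\bar R-\kappa_0\theta\sup\Delta$. Since $L$ is bounded, the reverse Fatou lemma transfers the bound to $\J$. Letting $N\to\infty$ and then $\theta\to0$ yields $\J\geq\epsilon P^\star$.

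\emph{Step 4: Lower bound in case (V).} Rare large excursions could make the average of $\Delta^2$ of order $\epsilon$. We therefore use \eqref{eq:local} near the origin and \eqref{eq:taylor3} elsewhere. For $\epsilon<1$, let $\chi(\varrho)$ be one for $\varrho\le\epsilon^{1/2}$, zero for $\varrho\geq\epsilon^{1/4}$, and affine in $\log\varrho$ in between. Define the bounded sequence
\[
\Psi(t)=\chi(\norm{x(t)})\,p(t)^\top x(t)-\big(1-\chi(\norm{x(t)})\big)\lambda(x(t)).
\]
For $y\in\{x,x^+\}$ we have $\norm y=O(\Delta)$, and thus
\[
\big|\chi(\norm y)-\chi(\Delta)\big|\norm y\le\frac{4\norm y}{|\log\epsilon|}\left|\log\frac{\norm y}{\Delta}\right|=O\Big(\frac{\Delta}{|\log\epsilon|}\Big).
\]
Both $p^\top y$ and $\lambda(y)$ are $O(\norm y)$. Hence, with $\chi=\chi(\Delta(t))$, which is known at time $t$,
\begin{align*}
L+\Psi(t+1)-\Psi(t)={}&\chi\big[L+p(t+1)^\top x^+-p(t)^\top x\big]\\
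&+(1-\chi)\big[L+\lambda(x)-\lambda(x^+)\big]+O(\Delta/|\log\epsilon|).
\end{align*}
We insert \eqref{eq:local} and \eqref{eq:taylor3}, and we use $\chi\Delta^2\le\epsilon^{1/4}\Delta$ and $(1-\chi)\epsilon\le\epsilon^{1/2}\Delta$. With $\eta=(\kappa_0+1)\theta$, this gives
\[
\Ex_t\big[L+\Psi(t+1)-\Psi(t)\big]\geq\epsilon\,\Ex_tR(t)-\eta\Delta
\]
for all $\epsilon$ below a threshold that does not depend on the controller. We sum over time, bound $\sum\Delta$ by \eqref{eq:sharp}, and apply the reverse Fatou lemma as before to obtain
\begin{align}\label{eq:lower}
\liminf_{\epsilon\to0}\frac{\J^\star(\epsilon)}{\epsilon}\geq\frac{\bar R-\eta\kappa_2}{1+\eta\kappa_1}.
\end{align}
By \eqref{eq:dual2}, letting $N\to\infty$ and then $\theta\to0$ completes the proof.
\end{proof}

\begin{rk}
The lower bound holds for every initial state. In case (V), the choice $\theta=N^{-1/2}$ in \eqref{eq:dual2} and \eqref{eq:lower} also shows that $P_N-P^\star=O(N^{-1/2})$.
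\end{rk}

\section{Performance of Linear Tubes}

We now derive the corresponding expansion for \eqref{eq:tube}. Let $(\hat x,\hat u)$ be the response of the linearized closed loop to $w$. Its slack has the form $\hat s_i(t)=\sum_{j<t}\phi_{ij}^\top w(t-1-j)$ with exponentially decaying $\phi_{ij}\in\R^q$. By Lemma~\ref{lem:red}(ii), all stabilizing gains satisfy
\begin{align}\label{eq:interp}
\textstyle\sum_{i,j}M^jF_i\phi_{ij}^\top=H.
\end{align}
Conversely, every family $(\phi_{ij})$ with finite support that satisfies \eqref{eq:interp} is realized by some gains. Indeed, Lemma~\ref{lem:red}(ii), applied to each column of $E$, provides a stable filter that generates $\epsilon(\hat x,\hat u)$ from the past disturbances, and we set $u=v+\epsilon\hat u+G_0(x-z-\epsilon\hat x)$. We define
\begin{align}\label{eq:PG}
\beta_i:=\sum_jh(-\phi_{ij}),\qquad P(\G):=\sum_{i=1}^r\beta_i+h\Big(c+\sum_{i,j}\phi_{ij}\Big),\qquad\Ptube:=\inf_\G P(\G).
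\end{align}
The number $\epsilon\beta_i$ is the back-off from the $i$th constraint.

\begin{pro}\label{pro:tube}
Let Assumptions~\ref{ass:smooth}--\ref{ass:case} hold. Then $\J_\G(\epsilon)=\epsilon P(\G)+O(\epsilon^{3/2})$ as $\epsilon\to0$ for all fixed gains $\G$. In particular, $\Ptube\geq P^\star$. Moreover, every affine map $\omega(\xi)=\omega_0-S\xi$ with $\omega(\K)\subseteq\W$ satisfies
\begin{align}\label{eq:weak}
\Ptube\geq c^\top\omega_0+\tr(SH).
\end{align}
\end{pro}

\begin{proof}
Consider a steady state with small norm $\eta=\norm{(z,v)}$. The dynamics of $e=(x-z,x_\mathrm{c})$ differ from the linearized closed loop by $O((\eta+\norm e+\epsilon)(\norm e+\epsilon))$. Since that loop is Schur, $(x,u)=(z,v)+\epsilon(\hat x,\hat u)+O(\epsilon(\eta+\epsilon))$. Hence, for $i\le r$,
\begin{align}
\textstyle\sup_{t,w(\cdot)}g_i(x(t),u(t))&=g_i(z,v)+\epsilon\beta_i+O(\epsilon(\eta+\epsilon)),\label{eq:tubeg}\\
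\J&=L(z,v,0)+\epsilon h\big(c+\textstyle\sum_{i,j}\phi_{ij}\big)+O(\epsilon(\eta+\epsilon)).\label{eq:tubeJ}
\end{align}
For \eqref{eq:tubeJ}, we used that by \eqref{eq:kkt} the time averages of $L_1(\hat x,\hat u,w)$ and of $(c+\sum_{i,j}\phi_{ij})^\top w$ agree asymptotically. Stationarity of the Lagrangian also gives
\begin{align}\label{eq:tubeL}
L(z,v,0)+\textstyle\sum_{i\le r}g_i(z,v)=O(\eta^2).
\end{align}

As $\Theta(1)$ is onto, the implicit function theorem provides a steady state with $g_i(z,v)=-\epsilon\beta_i-\epsilon^{3/2}$ for $i\le r$ and $\eta=O(\epsilon)$. It is admissible for small $\epsilon$, and it yields the upper bound.

For the lower bound, it suffices to consider admissible steady states with $\J\le O(\epsilon)$. The disturbance $w\equiv0$ and Assumption~\ref{ass:diss} give $\alpha\eta^2\le L(z,v,0)\le O(\epsilon)$. Thus, \eqref{eq:tubeg} requires $-g_i(z,v)\geq\epsilon\beta_i-O(\epsilon^{3/2})$. In case (C), the left side of \eqref{eq:tubeL} is nonnegative by convexity. In case (V), it is $O(\epsilon^2)$, because Lemma~\ref{lem:sharp} for the constant trajectory gives $\eta=O(\epsilon)$. In both cases, \eqref{eq:tubeJ} yields the lower bound.

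Finally, we bound each support function in \eqref{eq:PG} by its value at one point of $\W$:
\[
P(\G)\geq-\sum_{i,j}\phi_{ij}^\top\omega(M^jF_i)+\Big(c+\sum_{i,j}\phi_{ij}\Big)^\top\omega(0)=c^\top\omega_0+\sum_{i,j}\phi_{ij}^\top SM^jF_i.
\]
By \eqref{eq:interp}, the last sum equals $\tr(SH)$.
\end{proof}

For convex problems, the value $P(\G)$ carries over to MPC schemes that start away from the steady state. Let $\Omega$ be the closure of the set of all values of $(\hat x,\hat u)$, let $\bar\Z=\{(z,v)\mid(z,v)+\epsilon\Omega\subseteq\Z\}$ be the tightened constraint set, and let $\ell_\mathrm{s}$ be the cost of the ROSS, i.e., the minimum of $L(z,v,0)$ over the steady states in $\bar\Z$.

\begin{coro}\label{cor:mpc}
Let Assumptions~\ref{ass:smooth}--\ref{ass:reg} and (C) hold, and let $\epsilon$ be small. Replace $(z,v)$ in \eqref{eq:tube} by a nominal trajectory in $\bar\Z$ with $z(0)=x(0)$ whose asymptotic average cost is at most $\ell_\mathrm{s}+\delta$, $\delta\geq0$. Then the controller is admissible and $\J\le\epsilon P(\G)+2\delta+O(\epsilon^{3/2})$.
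\end{coro}

\begin{proof}
Since $f$ is affine, $(x,u)=(z,v)+\epsilon(\hat x,\hat u)\in\Z$. The steady state constructed in the last proof lies in $\bar\Z$, so $\ell_\mathrm{s}\le\epsilon\sum_i\beta_i+O(\epsilon^{3/2})$. As $\bar\Z\subseteq\Z$, Assumption~\ref{ass:diss} bounds the asymptotic average of $\norm{(z,v)}^2$ by $O(\epsilon+\delta)$. We average
\[
L(x,u,\epsilon w)=L(z,v,0)+\epsilon L_1(\hat x,\hat u,w)+O(\epsilon\norm{(z,v)}+\epsilon^2)
\]
and use $O(\epsilon\sqrt{\epsilon+\delta})\le\delta+O(\epsilon^{3/2})$.
\end{proof}

An initially feasible nominal MPC with a terminal equality constraint at the ROSS provides $\delta=0$ \citep{Angeli2012}. Without terminal conditions, $\delta$ is the horizon error of the nominal scheme. We do not bound this error here for a ROSS on the boundary.

\section{Optimality of Linear Tubes}

We can now decide when the gap between $\Ptube$ and $P^\star$ vanishes.

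\begin{theorem}\label{thm:simplex}
Let Assumptions~\ref{ass:smooth}--\ref{ass:case} hold.
\begin{enumerate}
\item[(i)] Let $\K$ be a simplex with vertices $\xi^0,\dots,\xi^k$, and let $\psi_0,\dots,\psi_k\in\R^q$ be the unique solution of $\sum_l\xi^l\psi_l^\top=H$ and $\sum_l\psi_l=-c$. Then there are gains $\G$ with
\begin{align}\label{eq:closed}
P^\star=P(\G)=\sum_{l=0}^kh(-\psi_l),
\end{align}
and hence $\J_\G(\epsilon)=\J^\star(\epsilon)+o(\epsilon)$.
\item[(ii)] If $\K$ is not a simplex, then there are $E\in\R^{n\times2}$ and $c_0\in\R^2$ such that the problem with $\W=[-1,1]^2$, dynamics $f(x,u,0)+\epsilon Ew$, and cost $L(x,u,0)+\epsilon c_0^\top w$ satisfies $P^\star\le P_1<\Ptube$.
\end{enumerate}
\end{theorem}

\begin{proof}
To show (i), note that every nonzero vertex is of the form $\xi^l=M^jF_i$. For each of them, select one such pair $(i,j)$ and set $\phi_{ij}=\psi_l$. Set all other $\phi_{ij}$ to zero. Then \eqref{eq:interp} holds, so these responses are realized by some $\G$. The vector $c+\sum_{i,j}\phi_{ij}$ equals $-\psi_l$ if $\xi^l=0$ is a vertex, and it vanishes if the origin is not a vertex. In both cases, $P(\G)=\one^\top\mu$, where $\mu_l:=h(-\psi_l)$.

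It remains to prove $P_N\geq\one^\top\mu$ for every $N$. In the basis $(\xi^l,1)$ of $\R^{k+1}$, the cone $\hat\K$ is the nonnegative orthant, the coordinates of $(\xi,\tau)$ add up to $\tau$, and $(Hw,-c^\top w)$ has the coordinates $\psi_l^\top w$. The map $(\xi,\tau)\mapsto(M\xi,\tau)$ sends $\hat\K$ into itself and preserves $\tau$. Its matrix $Q$ in this basis is therefore nonnegative with column sums one.

Take a feasible point of \eqref{eq:conic}, set $\gamma_t=\gamma-\sum_{j<t}(c^\top w_j+\tau_j)$, and let $y_t$ be the coordinate vector of $(\zeta_t,\gamma_t)$. It depends only on $w_1,\dots,w_{t-1}$. The constraints \eqref{eq:conic} give
\[
y_t\geq-(\psi_l^\top w_t)_{l=0}^k+Qy_{t+1},\qquad y_{N+1}\geq0.
\]
Suppose that $y_{t+1}\geq\underline y$ for all disturbance sequences. Since $y_t$ does not depend on $w_t$, we may choose $w_t$ separately for each component and obtain $y_t\geq\mu+Q\underline y$. By induction, $y_1\geq\sum_{j=0}^{N-1}Q^j\mu$, and thus $\gamma=\one^\top y_1\geq N\one^\top\mu$. Together with $P(\G)\geq P^\star$, this proves \eqref{eq:closed}.

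To show (ii), assume that $\Ptube\le P_1$ for all $E$ and $c_0$. We prove that $\K$ is a simplex. All these problems satisfy Assumptions~\ref{ass:smooth}--\ref{ass:case} with the same $\K$, and $(H,c)$ is arbitrary because $U$ has full row rank. Let $\hat\K^*$ be the cone of linear functionals that are nonnegative on $\hat\K$. It is closed and pointed with nonempty interior, so it is generated by its extreme rays. We normalize their generators $\nu$ by $\max_{\xi\in\K}\nu(\xi,1)=1$, and we write $\nu_0(\xi,\tau)=\tau$. For two distinct generators $\nu_1,\nu_2$, the components $\omega_l(\xi)=(2\nu_l-\nu_0)(\xi,1)$, $l=1,2$, define an affine map from $\K$ to $\W$.

Consider any four points of $\hat\K$ with
\begin{align}\label{eq:par}
y_{++}+y_{--}-y_{+-}-y_{-+}=0.
\end{align}
They are the values of an affine map $w\mapsto(\zeta+Hw,\gamma-c^\top w)$ at the corners of $\W$. For this pair $(H,c)$, \eqref{eq:conic} gives $P_1\le\gamma$. The columns of the linear part of the map are $Y_1=(y_{+-}-y_{--})/2$ and $Y_2=(y_{-+}-y_{--})/2$. Thus, $\gamma=\nu_0(y_{--}+Y_1+Y_2)$, and the right side of \eqref{eq:weak} equals $-\sum_{l=1}^2(2\nu_l-\nu_0)(Y_l)$. Our assumption $\Ptube\le P_1\le\gamma$ therefore implies
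\begin{align}\label{eq:witness}
(\nu_0-\nu_1-\nu_2)(y_{--})+\nu_1(y_{+-})+\nu_2(y_{-+})\geq0.
\end{align}

Equation \eqref{eq:par} has a solution in the interior of $\hat\K^4$. By conic duality, there is a linear functional $\nu$ such that the left side of \eqref{eq:witness} plus $\nu(y_{++}+y_{--}-y_{+-}-y_{-+})$ is nonnegative on all of $\hat\K^4$. This means that
\[
\nu,\qquad\nu_1-\nu,\qquad\nu_2-\nu,\qquad\nu_0-\nu_1-\nu_2+\nu
\]
belong to $\hat\K^*$. By extremality, $\nu$ is a multiple of both $\nu_1$ and $\nu_2$, so $\nu=0$. Hence, $\nu_1(\xi,1)+\nu_2(\xi,1)\le1$ on $\K$ for any two distinct generators. At a point where one generator equals one, all others must vanish. The generators are thus linearly independent and form a basis. Consequently, $\hat\K^*$ and $\hat\K$ are simplicial cones, and $\K$ is a simplex.
\end{proof}

\begin{rk}
The convex geometry in the last part of the proof is known. That a square suffices to detect whether a convex set is a simplex goes back to \citet{Namioka1969}, and the version with two functions of range $[0,1]$ is the theorem of \citet{Plavala2016} on compatible measurements. For a single stage, the equality $P_1=\Ptube$ in (i) is a counterpart of the result on simplex uncertainty sets in \citep{Bertsimas2012} under the duality of \citet{Bertsimas2016}. The induction with $Q$ shows that coordinating the responses to successive disturbances brings no further gain.
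\end{rk}

\begin{rk}
If $f$, $L$, and all $g_i$ are affine, the remainders in \eqref{eq:tubeg}--\eqref{eq:tubeL} vanish and we can choose $g_i(z,v)=-\epsilon\beta_i$. The tube in (i) is then exactly optimal for all small $\epsilon$.
\end{rk}

The recovery set is a simplex whenever $k\le1$, or whenever the nonzero vectors $M^jF_i$ are linearly independent. For one active constraint, there is a complete test.

\begin{theorem}\label{thm:zeros}
Let Assumption~\ref{ass:reg} hold with $r=1$. Let $\rho_1,\dots,\rho_d$ be the invariant zeros of $(A,B,C,D)$ outside the unit circle, counted with multiplicity, and write
\[
\textstyle\prod_{j=1}^d(1-\sigma/\rho_j)=1+b_1\sigma+\dots+b_d\sigma^d.
\]
Then $\K$ is a simplex if and only if
\begin{align}\label{eq:test}
\text{(a)}\quad b_1,\dots,b_d\le0\qquad\text{or}\qquad\text{(b)}\quad1\geq b_1\geq\dots\geq b_d\geq0.
\end{align}
\end{theorem}

\begin{proof}
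The case $k=0$ is trivial. Set $b_0=1$ and $b_j=0$ for $j>d$, which affects neither condition, and let $y_j=M^jF$. By Lemma~\ref{lem:red}(iii), $y_0,\dots,y_{k-1}$ is a basis. By Lemma~\ref{lem:red}(iv), the characteristic polynomial of $M$ is $\sum_{j=0}^kb_j\sigma^{k-j}$. The Cayley--Hamilton identity and its product with $M-I$ give
\begin{align}\label{eq:CH}
y_k=-\sum_{j=1}^kb_jy_{k-j},\qquad y_{k+1}=\sum_{j=0}^k(b_j-b_{j+1})y_{k-j}.
\end{align}
Since $\sum_{j=0}^kb_j=\det(I-M)>0$, the points $y_0,\dots,y_k$ are affinely independent. Thus,
\[
\K_a=\conv\{0,y_0,\dots,y_{k-1}\}\qquad\text{and}\qquad\K_b=\conv\{y_0,\dots,y_k\}
\]
are simplices contained in $\K$. Each of them equals $\K$ if and only if it is invariant under $M$. For $\K_a$ this means $y_k\in\K_a$, which is (a), as the weights in the first identity of \eqref{eq:CH} add up to less than one. For $\K_b$ it means $y_{k+1}\in\K_b$, which is (b), as the weights in the second identity add up to one.

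It remains to show that a simplex $\K$ must be $\K_a$ or $\K_b$. Its vertices belong to $\{0,y_0,y_1,\dots\}$. No nonzero point occurs twice in the sequence $(y_j)$, since $y_j\to0$. Let $y_l\neq0$ be a vertex and $j<l$, and write $y_j$ as a convex combination of vertices with positive weights. Since $y_l=M^{l-j}y_j$ is an extreme point, $M^{l-j}$ maps each of these vertices to $y_l$. Each of them is therefore some $y_i$ with $y_{i+l-j}=y_l$, which forces $i=j$. Hence, $y_j$ is a vertex. The nonzero vertices thus form an initial segment of $(y_j)$. As there are $k+1$ vertices, $\K$ is $\K_a$ or $\K_b$.
\end{proof}

\begin{rk}
Delays do not enter \eqref{eq:test}, and the test is always passed for $d\le1$. For $d=2$, it fails if both zeros are positive or if they form a complex pair with nonnegative real part. It is passed by a double zero at $-2$ and fails for a double zero at $-3/2$.
\end{rk}

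\section{Example}

Consider an unstable chain with an actuator that works in one direction only,
\begin{align}
x_j^+=x_{j+1}+\epsilon w_j\quad(j<n),\qquad x_n^+=2(u-x_1)+\epsilon w_n,
\end{align}
with $n\geq2$, the constraints $\norm x_\infty\le1$ and $0\le u\le1$, and $\W=\{w\mid\norm w_1\le1\}$. The cost is the consumption $L=u$, which does not depend on the disturbance. At the origin, only $u\geq0$ is active, so $s=u$, $\ps=0$, and $c=0$. With $q_j=2-j/n$ and $\lambda(x)=-\frac1{16}\sum_jq_jx_j^2$, the left side of the dissipation inequality is
\[
u+\frac1{16}\Big(\sum_{j\geq2}\frac{x_j^2}{n}+(4-q_1)x_1^2+4u^2-8ux_1\Big),
\]
so Assumption~\ref{ass:diss} holds. The system is controllable, and its invariant zeros are the roots of $\rho^n+2$. Hence, all assumptions are satisfied. The polynomial in Theorem~\ref{thm:zeros} is $1+\sigma^n/2$, which fails the test.

In Lemma~\ref{lem:red}, we can take $U=I$, $M=A^{-1}$, and $F=e_1$, where $e_j$ are the unit vectors. This gives $H=I$ and
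\[
\K=\conv\{e_j,\,-e_j/2\mid1\le j\le n\},\qquad V(\xi)=\textstyle\sum_j\max\{\xi_j,-2\xi_j\}.
\]
With $\zeta_1=0$ in \eqref{eq:PN} and $\omega(\xi)=-\xi$ in \eqref{eq:weak}, we obtain
\begin{align}
P^\star\le2,\qquad\Ptube\geq n.
\end{align}
The upper bound can be checked directly for the feedback $u=\max\{x_1,0\}$. Starting at the origin, it keeps $\norm x_\infty\le3n\epsilon$, and it satisfies $u+V(Ax+Bu)=V(x)$. Since $V$ is subadditive, the average consumption is at most $\epsilon\max_{w\in\W}V(w)=2\epsilon$. This feedback uses the actuator only when needed. A linear tube must instead keep a permanent offset in $u$ that is large enough to let it react in both directions.

A gap is present already for $n=2$. The choice $\zeta_1=\one/3$ gives $P^\star\le5/3$. The map $\omega(\xi)=\frac16(1-\xi_1-\xi_2)\one-\xi$ sends the four vertices of $\K$ into $\W$ and gives $\Ptube\geq7/3$. To first order, the loss of every linear tube is thus at least $40\%$ larger than necessary.

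\section{Conclusion}

In this work, we have determined the optimal worst-case average cost to first order in the disturbance size, for regular and strictly dissipative problems that are convex or have their optimum at a vertex. If the recovery set is a simplex, operation in a linear tube around a steady state is optimal to this order among all causal controllers, and the back-off is available in closed form. Otherwise, there is a disturbance model with two bounded scalar disturbances for which every linear tube is suboptimal. Open questions include the exact growth of $\Ptube/P^\star$ with the dimension, nonconvex problems with fewer active constraints than inputs, and guarantees without terminal conditions for a ROSS on the boundary.

\begin{thebibliography}{99}
\bibitem[Pl\'avala(2016)]{Plavala2016}
Pl\'avala, M. (2016). All measurements in a probabilistic theory are compatible if and only if the state space is a simplex. \emph{Physical Review A}, 94, 042108.
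\end{thebibliography}

\end{document}
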